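\documentclass[10pt,conference,compsocconf,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{S^\ast_{\mathrm{offline}}}
\newcommand{\ALG}{S_{\mathrm{online}}}

\begin{document}

\title{Deadline Scheduling with Commitment on Many Processors:\\
The Exact Randomized Limit for Penalty Rates of at Least 1.8}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs with arbitrary lengths and deadlines arrive online at $m$ identical processors, which allow preemption and migration. Each job must be accepted or declined on arrival. An accepted job earns its length if it is completed. Otherwise it earns nothing and costs $\rho$ times its unfinished work. For one processor and $\rho=1$, Chen, Tong and He gave the optimal deterministic competitive ratio $3-2\sqrt2\approx17.16\%$, and left several processors open. We study randomized algorithms against an oblivious adversary. For every $\rho\ge1.8$ we prove that the optimal ratio converges to $1/c(\rho)$ as $m\to\infty$, where $c(\rho)>1$ solves $e^{c-1}=(1+\rho)c$. This is also the optimal ratio for selling a single item with buyback. For $\rho=1$ our algorithm approaches $35\%$ as $m\to\infty$, and no algorithm exceeds $37.34\%$ on any number of processors. No slack in the deadlines and no bound on the job lengths is assumed.
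\end{abstract}

\section{Introduction}

A garage that charges electric vehicles has to tell each driver on arrival whether the car will be ready in time. It may later break this promise in favor of a better request, but it then forfeits the payment and compensates the driver for the missing energy. Chen, Tong and He \cite{CTH} modeled this as deadline scheduling with commitment and analyzed a single charger. A garage has many chargers, and their paper closes by raising the multi-processor problem.

This paper asks what fraction of the clairvoyant profit a large garage can guarantee. There are three apparent sources of loss. First, an accepted job may have to give way to a longer one. Second, this may happen when the job is nearly finished, so that the work spent on it is wasted. Third, an offline scheduler can postpone flexible jobs to make room for urgent ones. The first loss is already present when a single item is sold with cancellations. We show that, with many processors and a penalty rate of at least $1.8$, the other two cost a randomized scheduler nothing further in the worst case. At the penalty rate of \cite{CTH} they cost less than $2.4$ percentage points.

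\subsection{Related Work}

Without commitment, and with values equal to lengths, the optimal deterministic ratio on one processor is $1/4$ \cite{Baruah,KS}. Randomization achieves $1/2$ for jobs without laxity \cite{FPZ}.

Commitment with penalties on several processors was studied by Thibault and Laforest \cite{TL} and by Fung \cite{Fung10}. They charge $\rho$ times the whole value of a failed job, so their guarantees remain valid under our smaller penalty. The better of the two, as stated in \cite{CTH}, is Fung's deterministic ratio $(2\rho+3+2\sqrt{\rho^2+3\rho+2})^{-1}$. It is about $10.1\%$ at $\rho=1$ and $7.2\%$ at $\rho=2$. For unit-length jobs whose time slots are fixed on arrival, Fung \cite{Fung14} showed that many machines make the dependence on $\rho$ logarithmic, with bounds that match up to constant factors.

Another line of work makes commitments unbreakable and assumes that every job has slack \cite{Azar,CEMSS,SS,JSS}. For values equal to lengths, nearly tight bounds on parallel machines appear in \cite{SS,JSS}. These guarantees vanish with the slack.

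In the buyback problem \cite{BHK,CFMP}, a seller may cancel a sale by refunding the bid and paying $\rho$ times the bid. For one item and $\rho=1$, the optimal deterministic ratio is again $3-2\sqrt2$. Ashwinkumar and Kleinberg \cite{AK} proved that the optimal randomized ratio is $1/c(\rho)$. Ekbatani, Feng and Niazadeh \cite{EFN} extended this to matching and other allocation problems with large capacities, for $\rho\ge(e-2)/2$. These are the closest results to ours. In those models a cancellation returns the whole resource, whereas processor time that has been used cannot be recovered.

We borrow several ideas. The constant $c(\rho)$ and the geometric instance in Section~\ref{sec:converse} come from \cite{AK}. Weighting the current allocations exponentially by rank comes from \cite{FKMMP,EFN}. A deadline threshold that marks time as paid for is used in \cite{SS}. Spreading a job evenly over an interval goes back to \cite{YDS}, and independent rounding at large capacity is standard; see \cite{EFN}. The new parts are an invariant that holds at all future times at once, and two operations that preserve it despite wasted work and arbitrary laxity.

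\subsection{Summary of Results}

We give a randomized algorithm DSB (Deadline Scheduling with Budgets), which interrupts and resumes each job at most once. For fixed $\rho\ge1.8$ its competitive ratio is $1/c(\rho)-O(\sqrt{\log m/m})$, and we show that $1/c(\rho)$ cannot be exceeded for any $m$. For example, the optimal limiting ratio is about $30.4\%$ at $\rho=2$ and $20.0\%$ at $\rho=10$.

For $\rho=1$ we do not obtain the exact limit. The ratio of DSB tends to $35\%$, and the upper bound is $37.34\%$. The former is more than twice the single-processor ratio of \cite{CTH}. As a by-product, we find the exact randomized ratio on one processor when $\rho\ge1.8$ and jobs have no laxity.

\section{Problem Formulation}

An instance $I$ is a finite sequence of jobs $T_j=(r_j,p_j,d_j)$, with release time $r_j\ge0$, processing time $p_j>0$ and deadline $d_j\ge r_j+p_j$. The \emph{window} of $T_j$ is $[r_j,d_j)$, and $T_j$ is \emph{tight} if $d_j=r_j+p_j$. Jobs are revealed at their release times, one at a time in case of ties. Each must be accepted or declined at once.

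There are $m$ identical processors. Preemption and migration are free. A job runs only within its window, and on at most one processor at a time. An accepted job that receives $y$ units of processing contributes $p_j$ to the profit if $y=p_j$, and $-\rho(p_j-y)$ otherwise. Here $\rho>0$ is the \emph{penalty rate}. The model of \cite{CTH} is the case $m=\rho=1$.

Write $\ALG(I)$ for the profit of an online algorithm, and $\OPT(I)$ for the largest profit attainable on the same $m$ processors when $I$ is known in advance.

\begin{definition}
A randomized online algorithm is $\alpha$-competitive if $\mathbb E[\ALG(I)]\ge\alpha\,\OPT(I)$ for every instance $I$ fixed in advance. The supremum of the achievable $\alpha$ is denoted by $\alpha_m(\rho)$.
\end{definition}

The function $e^{c-1}/c$ increases from $1$ to $\infty$ on $[1,\infty)$. Hence there is a unique $c(\rho)>1$ with
\[
e^{c(\rho)-1}=(1+\rho)\,c(\rho).
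\]
Numerically, $c(1)\approx2.6783$ and $c(2)\approx3.2893$. For large $\rho$, $c(\rho)=\ln\rho+\ln\ln\rho+O(1)$.

\section{Deadline Scheduling with Commitment on Many Processors}

We state the main result, then describe DSB and analyze it.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item Suppose that either $\rho\ge1.8$ and $c=c(\rho)$, or $\rho=1$ and $c=20/7$. Let $m$ be large enough that
\[
\eta=\sqrt{\tfrac2m\ln\bigl(2mc(1+\rho)^2\bigr)}<1 .
\]
Then DSB is $(1-\eta)(1-1/m)/c$-competitive.
\item For every $m\ge1$ and $\rho>0$, no randomized online algorithm has a competitive ratio above $1/c(\rho)$, even if all jobs are tight.
\end{enumerate}
In particular, $\lim_{m\to\infty}\alpha_m(\rho)=1/c(\rho)$ for every $\rho\ge1.8$, and
\[
0.35\le\liminf_{m\to\infty}\alpha_m(1)\le\limsup_{m\to\infty}\alpha_m(1)\le0.3734 .
\]
\end{theorem}

Throughout this section $(\rho,c)$ is as in part 1. Put
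\[
k=c-1,\qquad \sigma=\frac1{1+\rho},\qquad R=e^k,\qquad R_0=(1+\rho)c,\qquad
\Psi(y)=\frac{e^{ky}-1}{k}.
\]
If $\rho\ge1.8$, then $R=R_0$, and $k>2$ because $e^2/3<2.8$. If $\rho=1$, then $k=13/7$ and $R\approx6.4054>R_0=40/7$. In both cases
\begin{equation}\label{eq:par}
k>e-1,\qquad \sigma\le\tfrac12,\qquad R\ge R_0\ge2c,\qquad \Psi(1/k)\le1,\qquad \Psi(1)\ge2 .
\end{equation}
We also use the identity
\begin{equation}\label{eq:split}
\Psi(1)=\Psi(z)+e^{kz}\Psi(1-z).
\end{equation}

\subsection{DSB Scheduling Algorithm}

DSB maintains a deterministic fractional plan and samples the real schedule from it. The plan divides the capacity into infinitesimal units. Each unit has a budget, out of which it pays for the work that the offline scheduler could do with the same capacity. It always keeps enough in reserve to afford future cancellations.

\emph{Units, lanes and slots.}
The \emph{units} are indexed by $[0,m)$, and each unit consists of \emph{lanes} indexed by $[0,1)$. Both carry Lebesgue measure. Amounts attributed to a unit are integrals over its lanes, and amounts attributed to the plan are integrals over all units.

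A lane holds disjoint half-open time intervals called \emph{slots}. A slot for $T_j$ lies in the window of $T_j$ and has length at least $p_j$. Booking a slot adds its length to the \emph{plan profit}. \emph{Clearing} a lane cancels all its unfinished slots. For each of them the plan loses the length of the slot, and pays $\rho$ times the length of its remaining part. The \emph{volume} of a collection of slots is their total length, integrated over lanes.

At any time $t$, the unfinished slots of a lane will cover an interval $[t,t+x)$ of the future without gaps. Call $x$ the \emph{backlog}, and let $a$ be the elapsed part of the current slot. An idle lane has $x=a=0$. The \emph{exposure} of the lane is
\[
h=x+\sigma a .
\]
Clearing the lane costs $a+(1+\rho)x=(1+\rho)h$. If the lane is left alone for time $s$, its exposure becomes at most
\begin{equation}\label{eq:decay}
\bigl(h-(1-\sigma)s\bigr)^+ ,
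\end{equation}
since either it falls idle, or $x$ drops by $s$ while $a$ grows by at most $s$.

\emph{Marks and balances.}
Each unit has a \emph{mark} $D$ and a \emph{balance} $W$, both initially $0$. All its slots end by time $D$. Every change in the unit's plan profit is multiplied by $c$ and added to $W$. While the current time is less than $D$, the unit pays \emph{rent} from $W$ at rate $1$. It also pays the fees defined below. Rent and fees are bookkeeping devices and do not affect any profit.

A time $s$ is \emph{covered} if, once all jobs with $r_j\le s$ have been handled, every unit has a mark greater than $s$. Marks never decrease. The uncovered times therefore form a finite union of intervals that are closed on the left.

\emph{Serving a unit.}
A job may serve a unit whose mark is less than the job's deadline. Shift and scale time so that the window is $[0,1)$, and scale balances, volumes and fees by the same factor. Let $p\le1$ be the scaled processing time. Order the lanes by nondecreasing exposure, and let $h(y)$ and $x(y)$ be the exposure and backlog at position $y\in[0,1)$. There are three cases.

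\begin{itemize}
\item \emph{Pass}, if $W\ge1$. Book nothing, and put $v=0$.
\item \emph{Replace}, if $W<1$ and $p\ge1/2$. Let $z$ be the least positive solution of
\begin{equation}\label{eq:replace}
W+cz-R_0\int_0^zh(y)\,dy=1+\sigma\Psi(z).
\end{equation}
Clear the lanes in positions $[0,z)$, and book the slot $[0,1)$ on each. Put $v=z$.
\item \emph{Append}, if $W<1$ and $p<1/2$. Put $v=(1-W)/k$, and let $z$ solve
\begin{equation}\label{eq:append}
\int_0^z(1-x(y))\,dy=v .
\end{equation}
On each lane $y<z$, cut $[x(y),1)$ into $\lfloor(1-x(y))/p\rfloor$ equal slots and book them all.
\end{itemize}

In every case the booked volume is $v$, and the mark moves to the job's deadline. The unit pays the \emph{fee} $f=(v-p)^+$ at the first uncovered time in the job's window, if there is one. Section~\ref{sec:structure} shows that these operations are well defined.

\noindent\rule{\linewidth}{0.2pt}
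\textbf{DSB Scheduling Algorithm} (on the release of $T_j$)
\begin{algorithmic}[1]
\STATE List the units with mark less than $d_j$ in order of nondecreasing mark.
\STATE Serve the longest initial segment of this list whose total booked volume $V_j$ is at most $p_j$.
\STATE Abandon every real job whose chosen slot has just been cancelled.
\STATE Choose at most one of the new slots. A slot $J$ is chosen with density $(1-\eta)|J|/p_j$ with respect to the measure on units and lanes.
\IF{no slot is chosen}
\STATE Decline $T_j$.
\ELSE
\STATE Accept $T_j$. View $J$ as a circle, and plan $T_j$ on a uniformly random arc of length $p_j$.
\ENDIF
\end{algorithmic}
\noindent\rule{\linewidth}{0.2pt}

The acceptance probability is $(1-\eta)V_j/p_j\le1$. The random choices of different jobs are independent, and the plan does not depend on them.

An arc consists of at most two time intervals. At the start of each, the job takes a free processor. If there is none, the job is \emph{blocked} and is abandoned. At any one instant, endings are handled first, then starts that were planned earlier, and then the new arrivals in order.

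When breaking ties we keep identical units together, and likewise identical lanes. An arrival then splits at most one group of units, and a service splits at most one group of lanes. So the plan always has a finite description.

\subsection{Analyzing the Structure of DSB}\label{sec:structure}

With its lanes in order of nondecreasing exposure, a unit has the \emph{price}
\[
P=\int_0^1e^{k(1-y)}h(y)\,dy .
\]
By the rearrangement inequality, no other order gives a smaller integral. Let $P(s)$ be the price after a further time $s$ without service. A unit is \emph{safe} at time $t$ if
\begin{equation}\label{eq:safe}
W\ge s+P(s)\qquad\text{for all }0\le s\le(D-t)^+ .
\end{equation}
In particular, a safe unit has $W\ge P\ge0$.

Consider one service of a safe unit, in the scaled coordinates. Let $D\in[0,1)$ be the old mark, replaced by $0$ if it lies in the past. Let $W'$ and $P'(s)$ be the balance and the prices after the service. Call the service \emph{sound} if it is well defined, its slots have length at least $p$, and
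\begin{align}
W'&\ge W+\sigma v,\label{eq:S1}\\
W'&\ge s+P'(s)\qquad(0\le s\le D),\label{eq:S2}\\
W'-f&\ge s+P'(s)\qquad(D\le s\le1).\label{eq:S3}
\end{align}
A pass is sound: the lanes do not change, $P(s)=0$ for $s\ge D$, and $W\ge1$.

For the other two operations, call the lanes in positions $[0,z)$ \emph{selected}. Their new exposures $h_{\rm new}(y)$ are at least $1$. Define
\[
E=e^{kz},\qquad H=h(z),\qquad K(y)=\int_y^1e^{k(1-w)}h(w)\,dw,\qquad
\bar P=\int_0^ze^{ky}h_{\rm new}(y)\,dy+EK(z).
\]
Thus $\bar P$ is the weighted exposure after the service, when selected lane $y$ is moved to position $1-y$ and the other lanes are shifted down by $z$. The next lemma reduces all of (\ref{eq:S2}) to one inequality at the time of service.

\begin{lemma}\label{lem:transfer}
If $z<1$ and $W'-\bar P\ge W-P$, then (\ref{eq:S2}) holds.
\end{lemma}

\begin{proof}
Fix $s\in[0,D]$ and put $\omega=(1-\sigma)s\le1$. Let $K_s$ be the weighted exposure of the unselected lanes at time $s$, after sorting them within positions $[z,1)$. Put $\Delta=K(z)-K_s$.

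The positions $[z,1)$ have total weight $\Psi(1-z)$. By (\ref{eq:decay}), every unselected lane loses at least $\min(\omega,H)$ of its exposure, and sorting can only lower the weighted sum. Hence $\Delta\ge\min(\omega,H)\Psi(1-z)$. Every selected lane loses at least $\omega$. Since the price is a minimum over orders,
\begin{equation}\label{eq:drop}
\bar P-P'(s)\ge\omega\Psi(z)+E\Delta .
\end{equation}

Suppose $H\ge\omega$. By (\ref{eq:split}) and (\ref{eq:par}), the right side of (\ref{eq:drop}) is at least $\omega\Psi(1)\ge s$. As $W'-\bar P\ge W-P\ge0$, we obtain $W'\ge s+P'(s)$.

Suppose $H<\omega$, so that $\Delta\ge H\Psi(1-z)$. We have $P(s)\ge K_s$, because in $P(s)$ the positions $[z,1)$ carry the largest exposures among all lanes. Therefore
\begin{align*}
P-P(s)&\le\Delta+H\bigl(\Psi(1)-\Psi(1-z)\bigr)\\
&=\Delta+H\Psi(z)+(E-1)H\Psi(1-z)\ \le\ \omega\Psi(z)+E\Delta .
\end{align*}
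With (\ref{eq:drop}) and the hypothesis, this gives $W'-P'(s)\ge W-P(s)\ge s$.
\end{proof}

The replace operation rests on one scalar inequality. This is the step that restricts the values of $\rho$ and $c$. With $E=e^{kz}$, define
\[
A(z)=1+\sigma\Psi(z)-cz,\qquad
\gamma(z)=\int_0^z(R_0-Re^{-ky})^+dy,\qquad
\Lambda(z)=cz-\Psi(z)-(E-1)A(z).
\]

\begin{lemma}\label{lem:scalar}
The function $A$ has a least positive zero $z_*$, and $z_*\le\min(1/2,1/k)$. For $0<z\le z_*$,
\begin{equation}\label{eq:scalar}
\Lambda(z)>0\qquad\text{and}\qquad
\Lambda(z)\bigl(\Psi(1-z)-\gamma(z)\bigr)>E\,\gamma(z)A(z).
\end{equation}
In particular, $\Psi(1-z)>\gamma(z)$ on this range.
\end{lemma}

\begin{proof}
We have $A(0)=1$ and $A(1/k)=(\sigma(e-1)-1)/k<0$, so $z_*<1/k$. Put $u=kz\in(0,1)$ and
\[
Z=uE-E+1>0,\qquad q=\frac{(E-1)^2}{Z},\qquad \Gamma=\frac{kE\gamma}{Z}.
\]
Expanding the definitions gives
\[
k\Lambda=Z(c-\sigma q),\qquad k(\Lambda+EA)=k-(1-\sigma)(E-1),\qquad kE\,\Psi(1-z)=R-E .
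\]
The second inequality in (\ref{eq:scalar}) is therefore equivalent to
\begin{equation}\label{eq:scalar2}
(c-\sigma q)(R-E)>\Gamma\,\bigl(k-(1-\sigma)(E-1)\bigr).
\end{equation}
The trapezoid bound $E-1\le u(1+E)/2$ gives
\[
(1+E)Z-(E-1)^2=E\bigl(u(1+E)-2(E-1)\bigr)\ge0 .
\]
So $q\le1+E$. Hence $\sigma q\le(1+e)/2<c$, and $\Lambda>0$.

\emph{Case $\rho\ge1.8$.} Here $z_*<1/k<1/2$. Since $R=R_0$, we have $\Gamma=R$ and $\sigma R=c$. Put $\xi=E-1$. The left side of (\ref{eq:scalar2}) minus the right side is at least
\[
(c-2\sigma-\sigma\xi)(R-1-\xi)-Rk+(R-c)\xi
=(R-3c+2\sigma)+(R-3c+3\sigma)\xi+\sigma\xi^2 .
\]
It suffices to show that $R-3c+2\sigma=c(\rho-2)+2\sigma$ is positive. This is clear for $\rho\ge2$. For $1.8\le\rho<2$ we have $c<3.3$, since $e^{2.3}>9.9$. Then $c(2-\rho)<0.66<2\sigma$.

\emph{Case $\rho=1$, $c=20/7$.} At $u=0.92$ we have $kA=k+(E-1)/2-cu<-0.01$. So $kz_*<0.92$ and $z_*<1/2$. Put $u_0=\ln(R/R_0)\approx0.11417$. Then $\gamma=0$ for $u\le u_0$, and
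\[
kE\gamma=R_0E(u-u_0-1)+R\qquad(u\ge u_0).
\]
The numerators and the denominator of $q$ and $\Gamma$ vanish at $u=0$. The ratios of their derivatives are $2(E-1)/u$ and $R_0(1-u_0/u)^+$, which are nondecreasing. Hence $q$ and $\Gamma$ are nondecreasing in $u$.

Write $g=k-(E-1)/2=c-(1+E)/2>0$. We must show $(c-q/2)(R-E)/g>\Gamma$. The factor $(R-E)/g$ increases with $u$, because $R>2k+1$. Direct evaluation gives the following rounded values.
\[
\begin{array}{c|cccc}
u&q&\Gamma&R-E&(R-E)/g\\\hline
0.70&2.596&4.141&4.392&3.252\\
0.92&2.850&4.531&3.896&3.534
\end{array}
\]
For $u\le0.7$ we use $c-q/2\ge g$. The left side is then at least $R-E>4.39$, while $\Gamma<4.15$. For $0.7\le u\le0.92$, the left side exceeds $1.42\cdot3.25>4.6$, while $\Gamma<4.54$.

The last claim follows from (\ref{eq:scalar}), since $A\ge0$ on $[0,z_*]$.
\end{proof}

\begin{lemma}\label{lem:replace}
A replace operation on a safe unit is sound.
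\end{lemma}

\begin{proof}
For any $z\in(0,z_*]$, put
\[
Y=\int_0^z(R_0-Re^{-ky})h(y)\,dy\le H\gamma(z).
\]
Since $W\ge P$ and $K(z)\ge H\Psi(1-z)$,
\begin{equation}\label{eq:left}
W-R_0\int_0^zh(y)\,dy\ \ge\ K(z)-Y\ \ge\ H\bigl(\Psi(1-z)-\gamma(z)\bigr)\ \ge\ 0 .
\end{equation}
At $z=z_*$, the left side of (\ref{eq:replace}) is thus at least $cz_*=1+\sigma\Psi(z_*)$. At $z=0$ it is less than the right side. So the least positive solution exists and lies in $(0,z_*]$. From now on $z$ is this solution.

We have $v=z\le1/2\le p$, so $f=0$. The new balance is $W'=1+\sigma\Psi(z)\ge W+\sigma z$, which is (\ref{eq:S1}).

By (\ref{eq:replace}), the first expression in (\ref{eq:left}) equals $A$. Hence $K(z)\le A+Y$. Also, by (\ref{eq:left}) and Lemma~\ref{lem:scalar},
\[
EY\le EH\gamma\le\frac{E\gamma A}{\Psi(1-z)-\gamma}\le\Lambda .
\]
Since $\bar P=\Psi(z)+EK(z)$,
\[
(W'-\bar P)-(W-P)=cz-\Psi(z)-Y-(E-1)K(z)\ge\Lambda-EY\ge0 .
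\]
Lemma~\ref{lem:transfer} now gives (\ref{eq:S2}).

For $D\le s\le1$ only the new slots can remain, so $P'(s)\le\Psi(z)(1-(1-\sigma)s)$. As $\Psi(z)\le\Psi(1/k)\le1$,
\[
W'-s-P'(s)\ge(1-s)\bigl(1-(1-\sigma)\Psi(z)\bigr)\ge0 .
\]
This is (\ref{eq:S3}).
\end{proof}

\begin{lemma}\label{lem:append}
An append operation on a safe unit is sound.
\end{lemma}

\begin{proof}
Put $\delta=1-W\in(0,1]$, so that $v=\delta/k$.

\emph{The operation is well defined.} We have $x\le h$ and $x\le D<1$. Since $h$ is nondecreasing and all weights are at least $1$,
\[
\int_0^yh\le y\int_0^1h\le yP\le yW .
\]
So $\int_0^y(1-x)\ge y\delta$, and (\ref{eq:append}) has a unique solution $z\in(0,1/k]$.

Let $y_0$ be the measure of the lanes with $h\le1/2$. We claim that $z\le y_0$. This is clear if $y_0\ge1/k$, so assume $u=ky_0<1$. The weights on $[0,y_0)$ are then at least $e^{k-1}\ge k$. Hence
\[
W\ge P\ge k\int_0^{y_0}h+\tfrac12\Psi(1-y_0).
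\]
Using $R\ge2k+2$, $k\ge1$ and $e^{-u}\ge1-u$,
\[
Re^{-u}-1-2k(1-u)\ \ge\ 2k(e^{-u}-1+u)+2e^{-u}-1\ \ge\ 4e^{-u}+2u-3\ \ge\ 2\ln2-1>0 .
\]
This says that $\frac12\Psi(1-y_0)\ge1-u$. Consequently
\[
k\int_0^{y_0}(1-x)\ge u-k\int_0^{y_0}h\ge1-W=kv ,
\]
which proves the claim. Every selected lane therefore has $1-x\ge1/2>p$, and its new slots have lengths in $[p,2p)$.

Nothing is cancelled, so $W'=W+cv=1+v$. This gives (\ref{eq:S1}).

\emph{Proof of (\ref{eq:S2}).} The new exposures are $h_{\rm new}=1+h-x$. For $0\le y\le z$, define
\[
V(y)=\int_0^y(1-x),\qquad
N(y)=W+cV(y)-\int_0^ye^{kw}h_{\rm new}(w)\,dw-e^{ky}K(y).
\]
Then $N(0)=W-P\ge0$ and $N(z)=W'-\bar P$. Since $h_{\rm new}\ge1$, we have $e^{ky}K(y)\le W+cV-\Psi(y)-N$. For almost every $y$, using $h\ge x$ and $R\ge e^{ky}$,
\begin{align*}
\frac{dN}{dy}&=c(1-x)-e^{ky}(1+h-x)-ke^{ky}K(y)+Rh\\
&\ge kN+k(\delta-cV)+(R-c)x .
\end{align*}
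As $V\le\delta/k$, we have $k(\delta-cV)\ge-\delta\ge-(R-c)$. Therefore
\[
\frac{dN}{dy}\ge kN+k(\delta-cV)(1-x)=kN+\frac{dB}{dy},
\qquad\text{where } B=kV\Bigl(\delta-\frac{cV}2\Bigr).
\]
Here $B\ge0$, because $c\le2k$. The function $M=N-N(0)-B$ satisfies $M(0)=0$ and $dM/dy\ge kM$, so $M\ge0$. Thus $N(z)\ge N(0)$, and Lemma~\ref{lem:transfer} applies.

\emph{Proof of (\ref{eq:S3}).} Let $D\le s\le1$. Only new slots can remain. On a selected lane, each has length at most $\min(2p,1-x)$. Since $\sigma\le1/2$, the exposure of that lane is at most $1-s+\min(p,(1-x)/2)$. All other lanes are idle.

In $P'(s)$, the last $z$ positions have average weight $\Psi(z)/z$, and weights and exposures are oppositely ordered. Chebyshev's integral inequality gives
\[
P'(s)\le\frac{\Psi(z)}z\int_0^z\Bigl(1-s+\min\Bigl(p,\frac{1-x(y)}2\Bigr)\Bigr)dy\le1-s+\min(p,v).
\]
The last step uses $\Psi(z)\le1$ and $\Psi(z)/z\le e-1<2$, which hold because $z\le1/k$. Finally, $W'-f=1+\min(p,v)$.
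\end{proof}

The order in which units are served determines when fees fall due.

\begin{lemma}\label{lem:order}
Suppose $T_j$ serves a unit whose mark was $D$, and $s\in[r_j,d_j)$ is uncovered. Then $s\ge D$, and no later job serves that unit at or before time $s$.
\end{lemma}

\begin{proof}
Whenever a unit with mark $D$ is served at a time $t$, all units with smaller marks are served by the same job. Afterwards every mark is at least $D$, so every time in $[t,D)$ is covered. Applied to the service by $T_j$, this gives $s\ge D$. Applied to the next service of the unit, at a time $t'$, it shows that $[t',d_j)$ is covered. So $t'>s$.
\end{proof}

\begin{lemma}\label{lem:safe}
Every unit is safe at all times, and every service is sound.
\end{lemma}

\begin{proof}
Units are safe initially. The passage of time preserves (\ref{eq:safe}), because the term $s$ is exactly the rent due. Once the mark is reached, the price is $0$ and the balance stays nonnegative.

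A service of a safe unit is sound, by the remark on passes and Lemmas~\ref{lem:replace} and~\ref{lem:append}. By (\ref{eq:S2}) and (\ref{eq:S3}), it leaves the unit safe. By Lemma~\ref{lem:order}, its fee can fall due only at or after the old mark, and before the next service. So (\ref{eq:S3}) shows that the unit is still safe after paying the fee.
\end{proof}

\subsection{Upper Bounding the Optimal Offline Value}

Let $F$ be the final plan profit and $U$ the set of covered times. Let $L_j$ be the measure of the uncovered part of the window of $T_j$.

\begin{lemma}\label{lem:offline}
$\OPT(I)\le cF$ and $\sum_jV_j\le c(1+\rho)F$.
\end{lemma}

\begin{proof}
The offline profit is at most the work done offline. At covered times this work is at most $m|U|$. At uncovered times $T_j$ receives at most $\min(p_j,L_j)$. Hence
\begin{equation}\label{eq:cut}
\OPT(I)\le m|U|+\sum_j\min(p_j,L_j).
\end{equation}

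Fix a unit. It pays rent throughout $U$. For each job $T_j$ that serves it, it also pays rent on the uncovered part of the window of $T_j$. By Lemma~\ref{lem:order}, these parts are disjoint for different jobs.

Let $v_j$ be the unscaled volume that $T_j$ books on this unit. If $L_j>0$, the unit pays the fee $(v_j-p_j)^+$, and
\[
L_j+(v_j-p_j)^+\ge\frac{v_j}{p_j}\min(p_j,L_j).
\]
If $L_j=0$, the right side is $0$. The final balance is nonnegative by Lemma~\ref{lem:safe}. So $c$ times the unit's plan profit is at least $|U|+\sum_j(v_j/p_j)\min(p_j,L_j)$. Integrating over the units,
\[
cF\ge m|U|+\sum_j\frac{V_j}{p_j}\min(p_j,L_j).
\]
If $V_j<p_j$, then $T_j$ served every unit with mark below $d_j$, so $L_j=0$. The factors $V_j/p_j$ can therefore be dropped, and (\ref{eq:cut}) gives the first claim.

The plan profit changes only at services. Summing (\ref{eq:S1}) over all services gives $cF\ge\sigma\sum_jV_j$, which is the second claim.
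\end{proof}

\subsection{Proving Part 1 of Theorem \ref{thm:main}}

It remains to compare the real schedule with the plan.

\begin{proof}
Define the \emph{ideal profit} of an accepted job as follows. It is $p_j$ if the job's slot is never cancelled. Otherwise it is $-\rho$ times the length of the part of its arc that lies after the cancellation. A job that is not blocked earns at least its ideal profit. A blocked job earns at most $(1+\rho)p_j$ less than its ideal profit.

Given the slot $J$, each point of $J$ lies on the arc with probability $p_j/|J|$. The time of cancellation does not depend on the random choices. So the expected ideal profit, given $J$, is $p_j/|J|$ times the final plan profit of $J$. The slot is chosen with density $(1-\eta)|J|/p_j$. Hence the expected total ideal profit is $(1-\eta)F$.

Now condition on the slot and arc of $T_j$. Consider the moment, at a time $\tau$, when one of its intervals is to start. Let $X$ count the other jobs released so far whose slots are not yet cancelled and whose arcs contain $\tau$. Then $T_j$ can be blocked at this moment only if $X\ge m$.

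The variable $X$ is a sum of independent indicators. The indicator of $T_i$ has mean $1-\eta$ times the measure of the lanes that hold an uncancelled slot of $T_i$ containing $\tau$. Each lane holds at most one uncancelled slot containing $\tau$, so $\mathbb E X\le(1-\eta)m$. The Chernoff bound gives
\[
\Pr(X\ge m)\le\bigl((1-\eta)e^\eta\bigr)^m\le e^{-\eta^2m/2}=\frac1{2mc(1+\rho)^2}.
\]

Job $T_j$ is accepted with probability $(1-\eta)V_j/p_j$ and has at most two starts. By Lemma~\ref{lem:offline}, the expected loss from blocking is at most
\[
\frac{2(1+\rho)(1-\eta)}{2mc(1+\rho)^2}\sum_jV_j\le\frac{(1-\eta)F}m .
\]
Using Lemma~\ref{lem:offline} once more,
\[
\mathbb E[\ALG(I)]\ge(1-\eta)\Bigl(1-\frac1m\Bigr)F\ge\frac{(1-\eta)(1-1/m)}c\,\OPT(I).\qedhere
\]
\end{proof}

\section{Upper Bound on the Competitive Ratio}\label{sec:converse}

We prove part 2 of Theorem~\ref{thm:main} with the geometric instance of \cite{AK}. A direct argument is given because a scheduler, unlike a seller, can lower its penalty by processing part of a failed job.

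Fix $\lambda>1$. The instance $I_n$ consists of batches $0,1,\dots,n$, presented in this order at time $0$. Batch $i$ has $m$ tight jobs of length $\lambda^i$. Thus $\OPT(I_n)=m\lambda^n$.

Consider an $\alpha$-competitive algorithm. Let $mz_i$ be the expected number of jobs that it accepts from batch $i$. Then $0\le z_i\le1$, and $z_i$ is the same for all $n\ge i$.

An accepted job of length $p$ that receives $y$ units of processing earns at most $(1+\rho)y-\rho p$. Fix $b\in(0,1)$. At most $mb\lambda^n$ work is done before time $b\lambda^n$. After that time, a job of batch $i$ receives at most $(\lambda^i-b\lambda^n)^+$. Dividing the expected profit by $m\lambda^n$ gives
\begin{equation}\label{eq:conv}
\alpha\le(1+\rho)b+\sum_{i=0}^nz_i\,\phi_{n-i},
\qquad\text{where }\phi_l=(1+\rho)(\lambda^{-l}-b)^+-\rho\lambda^{-l}.
\end{equation}

The sum $\sum_{l\ge0}\phi_l$ is continuous and decreasing in $b$. It is positive at $b=0$ and negative at $b=1$. Choose $b=b_\lambda$ so that it vanishes. Then, for every $L\ge0$,
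\[
\sum_{l=0}^L\phi_l=-\sum_{l>L}\phi_l\le\frac{\rho\lambda^{-L}}{\lambda-1}.
\]
Summing (\ref{eq:conv}) over $n=0,\dots,N$ and using $0\le z_i\le1$,
\[
(N+1)\alpha\le(N+1)(1+\rho)b_\lambda+\frac{\rho\lambda}{(\lambda-1)^2}.
\]
Letting $N\to\infty$ gives $\alpha\le(1+\rho)b_\lambda$.

Finally, let $\lambda\downarrow1$. For fixed $b$, the Riemann sum $\ln\lambda\sum_l\phi_l$ tends to
\[
\int_0^\infty\bigl((1+\rho)(e^{-w}-b)^+-\rho e^{-w}\bigr)dw=1-(1+\rho)\,b\,(1-\ln b).
\]
This limit is strictly decreasing on $(0,1)$ and vanishes at $b=e^{1-c(\rho)}$. Hence $b_\lambda\to e^{1-c(\rho)}$, and
\[
\alpha\le(1+\rho)e^{1-c(\rho)}=\frac1{c(\rho)} .
\]
This completes the proof of Theorem~\ref{thm:main}.

For tight jobs, the same guarantees are available on a single processor, with no rounding loss.

\begin{corollary}
On one processor with tight jobs, the optimal randomized competitive ratio equals $1/c(\rho)$ for every $\rho\ge1.8$. For $\rho=1$ it lies between $7/20$ and $1/c(1)$.
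\end{corollary}

\begin{proof}
Keep a single unit, and let every job whose deadline exceeds its mark serve it. Only pass and replace operations occur. So there are no fees, every slot is the window of its job, and the unit stays safe by Lemma~\ref{lem:replace}. The processor follows one lane, chosen uniformly at the start. Its expected profit is the unit's plan profit.

The unit pays rent on the union of all windows, whose measure is at least $\OPT(I)$. Since its final balance is nonnegative, the expected profit is at least $\OPT(I)/c$. The upper bound is part 2 of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

For every penalty rate $\rho\ge1.8$, the optimal randomized competitive ratio for deadline scheduling with commitment tends to the single-item buyback ratio $1/c(\rho)$ as the number of processors grows. In this limit, no input is worse than a sequence of tight jobs that all arrive together. At the penalty rate of \cite{CTH}, a large garage can secure nearly $35\%$ of the clairvoyant profit in expectation, and it cannot secure more than $37.34\%$.

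A guarantee for one penalty rate also holds for every smaller rate, but the exact limit for $\rho<1.8$ remains open. So do the exact ratio for fixed $m$ with arbitrary deadlines, and the question of whether a deterministic scheduler can reach the same limit.

\end{document}
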